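# Sharp Stability Guarantees for Sum Pooling on Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Deep Sets, a multiset of $n$ points of $\mathbb R^d$ is represented by the sum of its images under an encoder with values in $\mathbb R^m$. This representation can be injective once $m>2nd$, but it is never bi-Lipschitz. We determine how stable it can be. On clouds whose points are at least $\Delta$ apart, with $\Delta$ polynomially small in $nd$, the least distortion of the 1-Wasserstein distance is $\sqrt{n\min(d,\log n)\log(1/\Delta)}$ up to absolute constants. A ReLU encoder of polynomial size attains it at width $nd\log(1/\Delta)$. At a fixed width $m\ge4nd$, the least distortion grows like $\Delta^{-\Theta(nd/m)}$. Without separation, the best Hölder exponent is $1+\Theta(nd/m)$, whereas smooth encoders have exponent at least $n$. The analysis rests on a sharp inequality between the Wasserstein norm of a finitely supported measure and its thin-plate energy.

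## 1 Introduction

Many learning tasks take as input an unordered collection of vectors, such as a point cloud or the neighborhood of a node in a graph. The standard way to turn such an input into one vector is *sum pooling*. Given an encoder $\phi$ with values in $\mathbb R^m$, the multiset $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ is mapped to
$$F_\phi(X):=\sum_{i=1}^n\phi(x_i).$$
A decoder is then applied to $F_\phi(X)$. This is the Deep Sets architecture (Zaheer et al., 2017), and the aggregation step of many graph networks (Xu et al., 2019).

The *width* $m$ needed for injectivity is known to be of order $nd$ (Wagstaff et al., 2019; Amir et al., 2023). A decoder that tolerates noise or rounding needs more than injectivity. Ideally one would have
$$D^{-1}\,W(X,Y)\le |F_\phi(X)-F_\phi(Y)|\le W(X,Y),\qquad W(X,Y):=\min_{\pi\in S_n}\sum_i|x_i-y_{\pi(i)}|,\tag{1}$$
where $|\cdot|$ is the Euclidean norm. For $n\ge2$, the following is known.

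1. No encoder satisfies (1) on all multisets, and piecewise linear encoders are not even injective (Amir et al., 2023).
2. A weaker bound $|F_\phi(X)-F_\phi(Y)|\gtrsim W^\gamma$ holds with $\gamma=3/2$ in mean square over a random ReLU neuron. Smooth activations force $\gamma\ge n$ (Davidson and Dym, 2025).

This leaves open the best worst-case stability of sum pooling at a given width. We address this question for clouds in the unit ball. With $r:=\min(d,\log_2n)$, our contributions are as follows.

- Let $D^\star$ be the best constant in (1) on clouds whose points are at least $\Delta$ apart. For $n\ge4$, $m\ge4nd$ and $\Delta\le(nd)^{-C_0}$,
$$c\sqrt{n\log\tfrac1\Delta}\;\max\Big(\sqrt r,\ \Delta^{-\frac{nd}{256m}}\Big)\le D^\star\le C\sqrt{nr\log\tfrac1\Delta}\;\Delta^{-\frac{29nd}{m}},\tag{2}$$
where $c,C,C_0$ are absolute constants. In particular, $D^\star\asymp\sqrt{nr\log(1/\Delta)}$ for all $m\ge nd\log(1/\Delta)$.
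- Let $\gamma^\star$ be the best Hölder exponent of a Lipschitz encoder on all multisets. For $n\ge2$ and $m>2nd$,
$$1+\frac{\lfloor n/2\rfloor d}{m}\le\gamma^\star\le1+\frac{nd}{m-2nd}.\tag{3}$$

Three ingredients are involved. The first is a deterministic inequality that bounds the Wasserstein norm by a multiscale Fourier energy, with no loss in the number of scales. The second is a reduction of this energy to $m$ coordinates by random features and a random projection. The third is a converse: at some scale, every Lipschitz encoder responds weakly to many copies of a configuration that saturates the deterministic inequality.

Section 2 introduces the objects we need and discusses earlier work. Section 3 states the results, and Section 4 lists the questions that remain. All proofs are in Appendix A.

## 2 Main tools

Throughout, $n\ge2$, $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $c,C$ are positive absolute constants that may change from line to line.

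### 2.1 Point clouds, secants, and dipoles

Let $\mathfrak M_n$ be the set of multisets of $n$ points of $\mathbb B$. Let $\mathfrak M_{n,\Delta}$ consist of those with $|x_i-x_j|\ge\Delta$ for all $i\ne j$.

A finitely supported signed measure $\nu$ is *balanced* if its total mass is zero. We write $f(\nu):=\sum_x\nu(x)f(x)$ and
$$\|\nu\|_W:=\sup\{f(\nu):\ f\text{ real and 1-Lipschitz}\}.$$
The *secant* of a pair $(X,Y)$ is $\nu_{X,Y}:=\sum_i(\delta_{x_i}-\delta_{y_i})$, a sum of $n$ *dipoles*. We have $\phi(\nu_{X,Y})=F_\phi(X)-F_\phi(Y)$, and Kantorovich–Rubinstein duality gives $\|\nu_{X,Y}\|_W=W(X,Y)$. Every balanced integer-valued measure on $\mathbb B$ whose positive part has mass at most $n$ is a secant, since both clouds can be padded with common points.

If balanced measures $\nu_i$ are supported in balls of radius $t$ whose centers are at least $4t$ apart, then
$$\Big\|\sum_i\nu_i\Big\|_W=\sum_i\|\nu_i\|_W.\tag{4}$$
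Indeed, optimal test functions that vanish at the centers combine into a 1-Lipschitz function on the union of the balls.

### 2.2 Distortion and Hölder exponent

Every 1-Lipschitz encoder $\phi:\mathbb B\to\mathbb R^m$ satisfies the upper bound in (1). We measure stability through the lower bound.

**Definition 1.** *The distortion of a 1-Lipschitz encoder is the least $D$ such that (1) holds on $\mathfrak M_{n,\Delta}$, and $D^\star=D^\star(n,d,m,\Delta)$ is its infimum over such encoders. The exponent $\gamma^\star=\gamma^\star(n,d,m)$ is the infimum of the $\gamma$ for which some Lipschitz encoder and some $a>0$ satisfy $|\phi(\nu_{X,Y})|\ge a\,W(X,Y)^\gamma$ on $\mathfrak M_n$.*

By McShane's extension theorem, $\phi$ has distortion at most $D$ if and only if every 1-Lipschitz function on $\mathfrak M_{n,\Delta}$ equals $\rho\circ F_\phi$ for some $D$-Lipschitz decoder $\rho$. So $D^\star$ is the Lipschitz constant that the decoders of a universal Deep Sets model require.

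We call $\Delta$ **small** if $n\ge4$ and $\Delta\le(nd)^{-C_0}$, where $C_0$ is a large absolute constant. This hypothesis is used only through finitely many inequalities of the form $(Cnd\log(1/\Delta))^a\le\Delta^{-b}$, with absolute $a,b>0$.

### 2.3 Multiscale energy and Fourier layers

Let $\hat\nu(\omega):=\sum_x\nu(x)e^{\mathrm i\langle\omega,x\rangle}$ and $g\sim\mathcal N(0,I_d)$. For an interval $I\subset(0,\infty)$, define the seminorm
$$\|\nu\|_I:=\Big(\int_I\mathbb E|\hat\nu(\sigma g)|^2\,\frac{d\sigma}{\sigma^3}\Big)^{1/2}.$$
We write $\|\nu\|_\Lambda$ when $I=[1/\Lambda,\Lambda]$. The *energy* of $\nu$ is $Q(\nu):=\|\nu\|^2_{(0,\infty)}\in[0,\infty]$. For a balanced measure with zero first moment it equals the thin-plate energy $\frac12\sum_{x\neq y}\nu(x)\nu(y)|x-y|^2\log|x-y|$, although we will not need this formula.

The energy does not depend on the ambient dimension, and a dilation by $t$ multiplies it by $t^2$. Writing $g=|g|\zeta$ with $\zeta$ uniform on the unit sphere gives, for balanced $\nu$ and $a\ge0$,
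$$\int_0^\infty\mathbb E|\hat\nu(ta\zeta)|^2\,\frac{dt}{t^3}=\frac{a^2}{d}\,Q(\nu).\tag{5}$$

A *Fourier layer* of size $H$ is a weighted version of the features of Rahimi and Recht (2007):
$$\psi(x):=\frac1{2\sqrt H}\Big(\sigma_j^{-1}e^{\mathrm i\sigma_j\langle g_j,x\rangle}\Big)_{j\le H}\in\mathbb C^H\cong\mathbb R^{2H}.$$

### 2.4 Standard estimates

We use Gaussian concentration and the following facts (see Vershynin, 2018, for background, and Maurer, 2003, for S3).

- **(S1)** In any norm on $\mathbb R^N$, a ball of radius $R$ is covered by $(1+2R/\tau)^N$ balls of radius $\tau$. Among any $M\ge2$ of its points, two are within distance $4RM^{-1/N}$.
- **(S2)** If $Z\sim\mathcal N(0,s^2I_m/m)$, then $\mathbb P(|Z|\le t)\le(\sqrt e\,t/s)^m$.
- **(S3)** The average of $H$ independent copies of $Z\ge0$ is below $\mathbb EZ/2$ with probability at most $\exp(-H(\mathbb EZ)^2/(8\,\mathbb EZ^2))$.
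- **(S4)** If $H\ge4d$, a standard Gaussian $H\times d$ matrix has norm at most $2\sqrt H$ with probability at least $1-e^{-H/8}$.
- **(S5)** Any $k$ vectors of Euclidean norm at most $R$ have a signed sum of norm at most $R\sqrt k$.

### 2.5 Existing results and their limitations

The injective encoders of Zaheer et al. (2017), Amir et al. (2023) and Wang et al. (2024) are smooth. Shrinking two collinear multisets with the same first $n-1$ power sums shows that their exponent is at least $n$. The exponent $3/2$ of Davidson and Dym (2025) is an average for each fixed pair. It cannot hold uniformly for a finite ReLU network, which is not injective. The width lower bounds of Wagstaff et al. (2019) and Syed et al. (2026) concern universality and do not quantify stability.

On separated clouds, pooled Fourier features of a single bandwidth preserve a kernel distance when $m$ is of order $n^2d$, up to logarithms (Gribonval et al., 2021; Belhadji and Gribonval, 2024). The bandwidth must be below $\Delta$, and the kernel distance saturates beyond it. The resulting distortion of $W$ is therefore at least of order $1/\Delta$.

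The multiscale histograms of Charikar (2002) and Indyk and Thaper (2003) have logarithmic distortion. They use discontinuous features on a discretized domain, an $\ell_1$ target, and an average over random shifts.

Sorting-based embeddings are bi-Lipschitz (Balan et al., 2022; Dym et al., 2025), but they are not of the form $F_\phi$. By (4), $\mathfrak M_{n,\Delta}$ contains a scaled copy of the Hamming cube $\{0,1\}^n$ when $\Delta$ is small. Hence *every* Euclidean embedding of it has distortion at least $\sqrt n$ (Enflo, 1969). By (2), sum pooling is within a factor $O(\sqrt{r\log(1/\Delta)})$ of any other architecture.

## 3 Main results

Section 3.1 compares the Wasserstein norm with the energy. Section 3.2 derives the upper bounds in (2) and (3), and Section 3.3 gives the lower bounds.

### 3.1 Sharp deterministic bounds on the Wasserstein norm

**Theorem 2 (From energy to transport).** *Let $\nu$ be a balanced measure on $\mathbb R^d$ with at most $N\ge2$ atoms. Then*
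$$\|\nu\|_W^2\le3(d+1)\,N\,Q(\nu)\qquad\text{and}\qquad\|\nu\|_W^2\le C\,N\log N\;Q(\nu).$$

No separation is assumed, and the number of scales present in $\nu$ does not appear. The proof (Appendix A.1) makes the test function constant on Voronoi cells shrunk by one half, which also occur in the mixed complex of Edelsbrunner (1999). Along any ray from an atom, the rest of the cell spans a single octave, so each atom is paid for once. Lemma 10 shows that the factor $\min(d,\log N)$ is needed.

A finite network has only finitely many scales. The next result, proved in Appendix A.2, says which ones suffice.

**Proposition 3 (From all scales to a finite band).** *There is an absolute constant $C_1\ge e^2$ with the following property. Let $X\ne Y$ be in $\mathfrak M_n$, and assume either*

*(a) $\Lambda\ge C_1n^2/\min(1,W(X,Y))$, or*

*(b) $X\in\mathfrak M_{n,\Delta}$ with $\Delta\le1$, and $\Lambda\ge24C_1n^3/\Delta$.*

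*Then*
$$W(X,Y)\le C\sqrt{nr}\;\|\nu_{X,Y}\|_\Lambda.\tag{6}$$

Case (b) uses the near-orthogonality of separated dipoles under a Gaussian kernel, a technique of Gribonval et al. (2021).

### 3.2 Results for random encoders

Our encoders apply a Gaussian matrix to a Fourier layer. Three lemmas, proved in Appendix A.3, control this construction. In the first, the frequencies are unbounded, so we pass from a net to all pairs with a Lipschitz bound that holds with high probability, as in Belhadji and Gribonval (2024).

**Lemma 4 (Hidden layer).** *Let $0<\eta\le1$ and $\Lambda\ge e^2$. Let $\mathcal P$ be a set of pairs that satisfy $W\ge\eta$ and (6). With $K=C\sqrt{nr\log\Lambda}$, there is a Fourier layer $\psi$ of size $H\le CK^4nd\log(nK/\eta)$, with all $\sigma_j\le\Lambda$, such that:*

1. *$\sum_j\langle g_j,u\rangle^2\le4H|u|^2$ for all $u$, the map $\psi$ is 1-Lipschitz, and its derivative $\psi'$ is $2\Lambda\sqrt H$-Lipschitz;*
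2. *$|\psi(\nu_{X,Y})|\ge W(X,Y)/K$ on $\mathcal P$.*

**Lemma 5 (Lipschitz constant after projection).** *For such a layer, let $G\in\mathbb R^{m\times2H}$ have independent $\mathcal N(0,1/m)$ entries. On $\mathbb B$,*
$$\mathbb E\operatorname{Lip}(G\psi)\le C\sqrt{1+d\log(\Lambda H)/m}.$$

The third lemma is a quantitative form of the covering argument of Hunt and Kaloshin (1999). For $m>2nd$, set
$$\theta:=\frac{nd}{m-2nd},\qquad w_k:=2^{1-k}n\quad(k\ge1).$$
A pair has *level* $k$ if $w_k<W(X,Y)\le2w_k$. Since $W\le2n$, every pair of distinct clouds has a level.

**Lemma 6 (Uniform lower bound).** *Let $\phi$ be a random encoder, $\mathcal P$ a set of pairs, and $K_k\ge1$. Assume that every pair of $\mathcal P$ of level $k$ has $\phi(\nu_{X,Y})\sim\mathcal N(0,s^2I_m/m)$ for some $s\ge W(X,Y)/K_k$. Then, outside an event of probability at most $0.36$, if $\phi$ is 1-Lipschitz, all these pairs satisfy*
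$$|\phi(\nu_{X,Y})|\ge\frac{W}{24K_k}\Big(\frac{W}{2\cdot10^4\,nk^2K_k^2}\Big)^{\theta},\qquad W=W(X,Y).$$

**The case of separated clouds.** Only one of the two clouds needs to be separated. The next two results are proved in Appendix A.4.

**Theorem 7.** *Let $\Delta$ be small and $m\ge4nd$. There is a 1-Lipschitz encoder $\phi:\mathbb B\to\mathbb R^m$ such that, for all $X\in\mathfrak M_{n,\Delta}$ and $Y\in\mathfrak M_n$,*
$$W(X,Y)\le C\sqrt{nr\log(1/\Delta)}\;\Delta^{-29nd/m}\;|F_\phi(X)-F_\phi(Y)|.$$
*It is a linear image of a Fourier layer of size at most $Cn^3d\,r^2\log^3(1/\Delta)$.*

**Corollary 8.** *For small $\Delta$ and $m=\lceil nd\log(1/\Delta)\rceil$, distortion $C\sqrt{nr\log(1/\Delta)}$ is attained by a ReLU encoder of depth $O(\log(1/\Delta))$ and size polynomial in $n$, $d$ and $\log(1/\Delta)$.*

**The case of arbitrary multisets.** We now superpose layers with growing bands. The proof is in Appendix A.5.

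**Theorem 9.** *Let $m>2nd$. There is a 1-Lipschitz encoder $\phi:\mathbb B\to\mathbb R^m$ such that, for all $X\ne Y$ in $\mathfrak M_n$, with $W=W(X,Y)$ and $\ell=\log(4n^2d/W)$,*
$$|F_\phi(X)-F_\phi(Y)|\ge\frac{W}{C\sqrt{nr}\,\ell^3}\Big(\frac{W}{Cn^3\ell^8}\Big)^{\theta}.$$
*In particular, $\gamma^\star\le1+\theta$.*

For instance, width $5nd$ gives every exponent above $4/3$, uniformly over all pairs. The encoder is an infinite series. Keeping only its first $k$ terms gives a finite network, and the same proof then covers all pairs with $W>w_k$.

### 3.3 Lower bounds

We first exhibit measures with large Wasserstein norm and small energy. In high dimension they are differences of two cosets of a linear code. Khot and Naor (2006) used such cosets to rule out low-distortion embeddings of the transportation cost into $L_1$.

**Lemma 10 (Extremal configurations).** *Let $(s,n_0)=(1,2)$, or let $s\ge64$ be even and $n_0=2^{s/2}$. There is a balanced integer-valued measure $\nu_0$ on the unit ball of $\mathbb R^s$, with positive part of mass $n_0$, such that*
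$$\|\nu_0\|_W\ge n_0/6,\qquad Q(\nu_0)\le100\,n_0/s.$$

A Lipschitz map cannot respond strongly to $\nu_0$ at all scales. This is the principle behind the theorem of Dorronsoro (1985), and we need the following form of it.

**Lemma 11 (Copies with a weak response).** *Let $\Delta$ be small, $\phi$ a 1-Lipschitz encoder, and $\nu_0$ as in Lemma 10 with $s\le d$. There are $t\in[\Delta^{1/4},\Delta^{1/8}]$ and $M\ge8n\Delta^{-d/16}$ isometric copies $\nu_1,\dots,\nu_M$ of the dilate of $\nu_0$ by $t$ such that*
$$|\phi(\nu_i)|\le R:=60\,t\sqrt{\frac{n_0}{s\log(1/\Delta)}}.$$
*The copies lie in $\mathbb B$, in balls of radius $t$ whose centers are at least $4t$ apart.*

Both lemmas are proved in Appendix A.6. Signed sums of the copies give the next theorem, proved in Appendix A.7.

**Theorem 12.** *(i) For every $m\ge1$, $\gamma^\star\ge1+\lfloor n/2\rfloor d/m$.*

*(ii) If $\Delta$ is small and $m\ge nd$, then*
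$$D^\star\ge c\sqrt{n\log(1/\Delta)}\,\max\big(\sqrt r,\ \Delta^{-nd/(256m)}\big).$$

These bounds hold for every Lipschitz encoder, whatever its architecture. Together with Theorems 7 and 9, they establish (2) and (3).

## 4 Conclusion

We determined the least distortion of wide sum pooling on separated clouds up to absolute constants. We also showed that the ratio $nd/m$ governs stability at limited width, with or without separation. At width $nd\log(1/\Delta)$, the failure of the bi-Lipschitz property makes the distortion grow only like $\sqrt{\log(1/\Delta)}$.

Some gaps remain. The bounds on $\gamma^\star-1$ differ by a factor close to two when $n$ and $m/(nd)$ are large. The two exponents of $\Delta$ in (2) agree only up to a constant, and the lower bound requires $\Delta$ to be polynomially small. Finally, our results control the regularity of the decoder, but not the cost of computing it.

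## Appendix A. Proofs

### A.1 Proof of Theorem 2

Let $S$ be the support of $\nu$, let $f$ be 1-Lipschitz, and let $v_d$ be the volume of $\mathbb B$. We may assume $\nu\ne0$ and $Q(\nu)<\infty$.

**An extension that is constant near the atoms.** For $x\in S$, let $V_x$ be the closed Voronoi cell of $x$, and let $C_x:=\{(x+z)/2:z\in V_x\}$. If $z\in V_x$ and $z'\in V_y$, then $\langle z-z',x-y\rangle\ge0$. Hence
$$\Big\langle\frac{x+z}2-\frac{y+z'}2,\ x-y\Big\rangle\ge\frac{|x-y|^2}2,$$
so $\operatorname{dist}(C_x,C_y)\ge|x-y|/2$. The function equal to $f(x)$ on each $C_x$ is therefore 2-Lipschitz. By McShane's theorem and truncation, it extends to a bounded 2-Lipschitz function $\tilde f$ on $\mathbb R^d$. It agrees with $f$ on $S$, and its gradient vanishes almost everywhere on each $C_x$.

A ray from $x$ either stays in $V_x$, and then also in $C_x$, or leaves $V_x$ at some distance $T$. In the second case it meets $V_x\setminus C_x$ at distances in $(T/2,T]$. Polar coordinates give
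$$\int\frac{|\nabla\tilde f(z)|^2}{\operatorname{dist}(z,S)^d}\,dz\le4\sum_{x\in S}\int_{V_x\setminus C_x}\frac{dz}{|z-x|^d}\le4N\,d\,v_d\log2.\tag{7}$$

**A representation across scales.** Let $\chi(y):=\frac{d+1}{v_d}(1-|y|)_+$, which is a probability density, and let $h(y):=y\chi(y)$. Define
$$u(s):=\sum_x\nu(x)\int\tilde f(x+sy)\chi(y)\,dy,\qquad J_s(z):=\sum_x\nu(x)\,h\Big(\frac{z-x}s\Big).$$
The function $u$ is Lipschitz, and $u(0)=f(\nu)$. Also
$$u(s)=\int\tilde f(sy)\sum_x\nu(x)\chi(y-x/s)\,dy\to0\quad\text{as }s\to\infty,$$
because $\tilde f$ is bounded and $\nu$ is balanced. Differentiating under the integral sign gives, for $s>0$,
$$u'(s)=s^{-d}\int\langle\nabla\tilde f(z),J_s(z)\rangle\,dz.$$
We have $J_s(z)=0$ unless $s>\operatorname{dist}(z,S)$. Integrating over $s$ and applying the Cauchy–Schwarz inequality yields
$$f(\nu)^2\le\Big(\iint_{s>\operatorname{dist}(z,S)}|\nabla\tilde f(z)|^2s^{-d-1}\,ds\,dz\Big)\Big(\int_0^\infty s^{1-d}\|J_s\|_{L^2}^2\,ds\Big).\tag{8}$$
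By (7), the first factor is at most $4Nv_d\log2$.

**The second factor.** By Plancherel's theorem it equals
$$(2\pi)^{-d}\int|\hat h(\xi)|^2\int_0^\infty s\,|\hat\nu(\xi/s)|^2\,ds\,d\xi .$$
Since $h$ commutes with orthogonal maps, $|\hat h|$ is radial. Substituting $t=1/s$ and using (5), this becomes
$$\frac{Q(\nu)}d\,(2\pi)^{-d}\int|\xi|^2|\hat h(\xi)|^2\,d\xi=\frac{Q(\nu)}d\int\|h'(y)\|_{\mathrm F}^2\,dy.$$
On $\mathbb B$, the symmetric matrix $\frac{v_d}{d+1}h'(y)$ has the eigenvalue $1-|y|$ with multiplicity $d-1$, and the eigenvalue $1-2|y|$. The sum of their squares is $d-2(d+1)|y|+(d+3)|y|^2$, whose mean over $\mathbb B$ is $d/(d+2)$. The second factor in (8) is thus $\frac{(d+1)^2}{(d+2)v_d}Q(\nu)$. Since $4\log2<3$, the first inequality follows.

**Removing the dimension.** We use a random projection (Johnson and Lindenstrauss, 1984). Let $A\in\mathbb R^{d'\times d}$ have independent $\mathcal N(0,1/d')$ entries, with $d'=\lceil C\log N\rceil$. By (S2), with probability at least $1-N^2(\sqrt e/2)^{d'}\ge1/2$, we have $|Ax-Ay|\ge|x-y|/2$ on $S$. On this event the image measure satisfies $\|A\nu\|_W\ge\|\nu\|_W/2$.

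Given $g'\sim\mathcal N(0,I_{d'})$, the vector $A^\top g'$ has the law of $(|g'|/\sqrt{d'})\,g$. By the scaling of the energy, $\mathbb E\,Q(A\nu)=Q(\nu)$. Therefore
$$\tfrac18\|\nu\|_W^2\le\mathbb E\|A\nu\|_W^2\le3(d'+1)N\,Q(\nu).\qquad\blacksquare$$

### A.2 Proof of Proposition 3

Write $\nu=\nu_{X,Y}$ and $w=W(X,Y)$. Label the points so that $w=\sum_i|u_i|$, where $u_i=y_i-x_i$.

**Case (a).** Let $b=\sum_i(x_i-y_i)$, so that $|b|\le w$. Let $\beta=|b|(\delta_{b/|b|}-\delta_0)$, with $\beta=0$ if $b=0$. We will apply Theorem 2 to $\nu-\beta$, which has at most $2n+2$ atoms.

At $x\in\mathbb B$, the derivative of $e^{\mathrm i\sigma\langle g,x\rangle}-\mathrm i\sigma\langle g,x\rangle$ in a direction $u$ has modulus at most $\sigma^2|\langle g,u\rangle\langle g,x\rangle|$. Its $L^2$ norm over $g$ is at most $\sqrt3\sigma^2|u|$. Integrating along segments gives
$$\big\|\hat\mu(\sigma g)-\mathrm i\sigma\langle g,b\rangle\big\|_{L^2}\le\sqrt3\,\sigma^2w\qquad\text{for }\mu\in\{\nu,\beta\}.\tag{9}$$
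It follows that $\|\nu-\beta\|_{(0,1/\Lambda)}\le\sqrt6\,w/\Lambda$. Using (9) for $\nu$ on $[\Lambda^{-1},\Lambda^{-1/2}]$ gives
$$|b|\sqrt{\tfrac12\log\Lambda}\le E:=\|\nu\|_\Lambda+2w/\sqrt\Lambda.$$
In particular $|b|\le E$. Since $\mathbb E|\hat\beta(\sigma g)|^2\le|b|^2\min(\sigma^2,2)$, we also get
$$\|\beta\|_{[1/\Lambda,\infty)}\le|b|\sqrt{1+\log\Lambda}\le2E.$$
Finally, $|\hat\nu|\le2n$ gives $\|\nu\|_{(\Lambda,\infty)}\le2n/\Lambda$. Altogether, $\sqrt{Q(\nu-\beta)}\le3E+2n/\Lambda$. By Theorem 2,
$$w\le\|\nu-\beta\|_W+|b|\le C\sqrt{nr}\,\Big(\|\nu\|_\Lambda+\frac w{\sqrt\Lambda}+\frac n\Lambda\Big).$$
As $r\le n$, the last two terms contribute at most $w/2$ when $C_1$ is large. This proves (6).

**Case (b).** Let $\eta=\Delta/(24n)$. If $w\ge\eta$, case (a) applies. Otherwise take $\sigma\in[1/(e\eta),1/\eta]\subset[1/\Lambda,\Lambda]$ and set $\kappa(z)=e^{-\sigma^2|z|^2/2}$. Then $\mathbb E|\hat\nu(\sigma g)|^2=\sum_{i,j}a_{ij}$, where
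$$a_{ij}=\kappa(x_i-x_j)-\kappa(x_i-y_j)-\kappa(y_i-x_j)+\kappa(y_i-y_j).$$
Since $\sigma|u_i|\le1$, we have $a_{ii}=2(1-\kappa(u_i))\ge\frac34\sigma^2|u_i|^2$.

For $i\ne j$, the number $-a_{ij}$ is an average of $u_i^\top\nabla^2\kappa(z)u_j$ over points with $|z|\ge\Delta/2$. At these points $s:=\sigma|z|\ge4n$, so
$$\|\nabla^2\kappa(z)\|\le\sigma^2(1+s^2)e^{-s^2/2}\le\sigma^2/s\le\sigma^2/(4n).$$
Hence
$$\sum_{i,j}a_{ij}\ge\sigma^2\Big(\frac34\sum_i|u_i|^2-\frac{w^2}{4n}\Big)\ge\frac{\sigma^2w^2}{2n}.$$
Integrating against $d\sigma/\sigma^3$ gives $\|\nu\|_\Lambda^2\ge w^2/(2n)$. $\blacksquare$

### A.3 Proofs of Lemmas 4, 5 and 6

**Proof of Lemma 4.** Draw independently $g_j\sim\mathcal N(0,I_d)$ and $\sigma_j$ with density $1/(2\sigma\log\Lambda)$ on $[1/\Lambda,\Lambda]$. On the event in (S4),
$$|\psi'(x)u|^2=\frac1{4H}\sum_j\langle g_j,u\rangle^2\le|u|^2.$$
On the same event $\sigma_j|g_j|\le2\Lambda\sqrt H$, which gives the Lipschitz bound on $\psi'$.

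Fix a pair in $\mathcal P$, optimally matched, with $w=W(X,Y)$. Then $4|\psi(\nu_{X,Y})|^2$ is an average of $H$ independent copies of $Z=|\hat\nu_{X,Y}(\sigma g)|^2/\sigma^2$. By (6),
$$\mathbb EZ=\frac{\|\nu_{X,Y}\|_\Lambda^2}{2\log\Lambda}\ge\frac{w^2}{K_0^2},\qquad K_0:=C\sqrt{nr\log\Lambda}\ge1.$$
Also $\sqrt Z\le\sum_i|\langle g,x_i-y_i\rangle|$, so Minkowski's inequality gives $\mathbb EZ^2\le3w^4$. By (S3), $|\psi(\nu_{X,Y})|\ge w/(3K_0)$ except with probability $\exp(-H/(24K_0^4))$.

Let $\tau=\eta/(20K_0)$. By (S1), $\mathcal P$ contains a $\tau$-net of size at most $(Cn/\tau)^{2nd}$ for the metric $W(X,X')+W(Y,Y')$. Take $H=\lceil CK_0^4nd\log(nK_0/\eta)\rceil$. With positive probability, the event in (S4) holds and the lower bound holds on the whole net. Then every pair of $\mathcal P$ satisfies
$$|\psi(\nu_{X,Y})|\ge\frac{w-\tau}{3K_0}-\tau\ge\frac w{4K_0}.$$
Set $K=4K_0$. $\blacksquare$

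**Proof of Lemma 5.** The Lipschitz constant is the supremum of $|G\psi'(x)u|$ over $x,u\in\mathbb B$. Restrict both variables to a $1/(\Lambda H)$-net of $\mathbb B$. This changes the supremum by at most $3\|G\|/\sqrt H$, whose mean is below $5$ because $\mathbb E\|G\|_{\mathrm F}^2=2H$.

At most $(3\Lambda H)^{2d}$ variables remain. Each has mean at most $1$ and is a $1/\sqrt m$-Lipschitz function of a standard Gaussian matrix. Their expected maximum is therefore at most $1+\sqrt{4d\log(3\Lambda H)/m}$. $\blacksquare$

**Proof of Lemma 6.** Put $N=nd$ and fix $k$. Set
$$\varepsilon:=\frac1{12K_k}\Big(\frac{w_k}{10^4\,nk^2K_k^2}\Big)^\theta\le1,\qquad\tau:=\varepsilon w_k.$$
Describe an optimally matched pair of level $k$ by $x=(x_i)_i$ and $u=(y_i-x_i)_i$. For the norm $\sum_i|x_i|$ on $\mathbb R^N$, these vectors lie in balls of radii $n$ and $2w_k$. By (S1), the product of the two balls is covered by at most
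$$(3n/\tau)^N(5/\varepsilon)^N=\big(15n/(\varepsilon^2w_k)\big)^N$$
products of balls of radius $\tau$. In each product, select one pair of $\mathcal P$ of level $k$, if there is one.

By (S2), the probability that some selected pair has $|\phi(\nu_{X,Y})|\le7\tau$ is at most
$$\Big(\frac{15n}{\varepsilon^2w_k}\Big)^N(12K_k\varepsilon)^m=\Big(\frac{2160\,nK_k^2}{w_k}\Big)^N(12K_k\varepsilon)^{m-2N}=\Big(\frac{0.216}{k^2}\Big)^N.$$
These probabilities sum over $k$ to less than $0.36$.

If $\phi$ is 1-Lipschitz, the values of $\phi(\nu_{X,Y})$ on two pairs in the same product differ by at most $2\tau+4\tau$. Outside the bad event, every pair of $\mathcal P$ of level $k$ therefore has $|\phi(\nu_{X,Y})|\ge\tau$. It remains to use $w_k\ge W/2$. $\blacksquare$

### A.4 Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.** It is enough to prove the inequality for clouds in $\frac12\mathbb B$. The general case follows by using $\Delta/2$ and the encoder $2\phi(\cdot/2)$.

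Let $\Lambda=24C_1n^3/\Delta$ and $\eta=\Delta^{13}$. Let $\mathcal P$ consist of the pairs in $\mathfrak M_{n,\Delta}\times\mathfrak M_n$ with $W\ge\eta$. Proposition 3(b) and Lemma 4 give a layer $\psi$ of the stated size, with $K\le C\sqrt{nr\log(1/\Delta)}$. By Lemma 5,
$$\mathbb E\operatorname{Lip}(G\psi)\le L:=C\sqrt{1+d\log(1/\Delta)/m},\qquad 1\le L\le C\Delta^{-d/m}.$$
Set $\phi=G\psi/(4L)$ and apply Lemma 6 with $K_k=4LK$ for all $k$. By Markov's inequality, $\operatorname{Lip}(\phi)>1$ has probability at most $1/4$, and $\|G\|^2>20H$ has probability at most $1/10$. We can thus fix $G$ outside all three bad events.

The levels occurring in $\mathcal P$ satisfy $k\le C\log(1/\Delta)$. Since $\Delta$ is small and $\theta\le1/2$, Lemma 6 gives
$$|\phi(\nu_{X,Y})|\ge\varepsilon\,W(X,Y)\ \text{ on }\mathcal P,\qquad\varepsilon:=\frac{\Delta^{14\theta}}{96LK}\ge\Delta^8.$$
Moreover, $\phi'$ is Lipschitz with constant at most $9H\Lambda\le\Delta^{-4}$.

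Now let $X\in\mathfrak M_{n,\Delta}$ and $Y$ lie in $\frac12\mathbb B$, with $0<w=W(X,Y)<\eta$. Let $u_i=y_i-x_i$ for an optimal matching, and let $Y'=\{x_i+(\eta/w)u_i\}\subset\mathbb B$. Any other matching of $X$ with $Y'$ costs at least $\Delta-\eta>\eta$. Hence $W(X,Y')=\eta$ and $(X,Y')\in\mathcal P$.

By Taylor's formula, both $\phi(\nu_{X,Y})/w$ and $\phi(\nu_{X,Y'})/\eta$ are within $\Delta^{-4}\eta/2$ of $-\sum_i\phi'(x_i)u_i/w$. Therefore
$$|\phi(\nu_{X,Y})|/w\ge\varepsilon-\Delta^9\ge\varepsilon/2.$$
Since $\theta\le2nd/m$, the constant $2/\varepsilon$ has the required form. $\blacksquare$

**Proof of Corollary 8.** Take the encoder above, and let $D=C\sqrt{nr\log(1/\Delta)}\ge1$ bound its distortion. Let $p$ be the piecewise linear interpolant of $\cos$ at the multiples of $\pi/q$, with $q=\lceil40D\sqrt H\rceil$. Replace $\cos t$ by $p(t)$ and $\sin t$ by $p(t-\pi/2)$ to obtain an encoder $\tilde\phi$.

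The function $\cos-p$ is $\pi/q$-Lipschitz. By item 1 of Lemma 4 and $\|G\|^2\le20H$,
$$\operatorname{Lip}(\phi-\tilde\phi)\le20\sqrt H/q\le1/(2D).$$
So $\frac23\tilde\phi$ is 1-Lipschitz and has distortion at most $3D$.

Finally, $p(t)$ is a piecewise linear function of $\operatorname{dist}(t,2\pi\mathbb Z)$ with $q$ pieces. On the relevant range $|t|\le2\Lambda\sqrt H+\pi$, this distance is a composition of $O(\log(1/\Delta))$ shifted absolute values, as in Telgarsky (2016). $\blacksquare$

### A.5 Proof of Theorem 9

Let $\ell_k=\log(2^knd)$. Apply Proposition 3(a) and Lemma 4 to all pairs with $W\ge2^{-k}$, using $\Lambda=C_1n^22^k$. This gives a layer $\psi_k$ such that, on all pairs of level $k$,
$$|\psi_k(\nu_{X,Y})|\ge W/(C\sqrt{nr\ell_k}).$$
Let $G_k$ be independent matrices as in Lemma 5. Then $\mathbb E\operatorname{Lip}(G_k\psi_k)\le L_k:=C\sqrt{\ell_k}$. Define
$$\phi:=\sum_{k\ge1}\frac{G_k(\psi_k-\psi_k(0))}{4k^2L_k}.$$
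The Lipschitz constants of the terms have expected sum at most $\pi^2/24<0.42$. The series thus converges uniformly on $\mathbb B$ almost surely, and $\phi$ is 1-Lipschitz with probability above $0.58$.

For a fixed pair, $\phi(\nu_{X,Y})$ is a sum of independent centered isotropic Gaussian vectors. Its variance is at least that of the $k$th term. Lemma 6 therefore applies to all pairs with $K_k=C\sqrt{nr}\,\ell_k^3$. Since $0.36<0.58$, some realization is 1-Lipschitz and satisfies its conclusion. A pair of level $k$ has $\ell_k\le\ell$ and $k\le2\ell$, which gives the stated bound. $\blacksquare$

### A.6 Proofs of Lemmas 10 and 11

**Proof of Lemma 10.** For $s=1$, take $\nu_0=\delta_{-1}-2\delta_0+\delta_1$. Then $\|\nu_0\|_W=2$ and $|\hat\nu_0(t)|\le\min(t^2,4)$. By (5), $Q(\nu_0)\le4$.

Let $s\ge64$ be even, and identify $\mathbb F_2^s$ with $\{0,1\}^s\subset\mathbb R^s$. Draw $B\in\mathbb F_2^{s\times s/2}$ and $v\in\mathbb F_2^s$ uniformly and independently. With addition in $\mathbb F_2^s$, set
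$$\nu:=\sum_{z\in\mathbb F_2^{s/2}}(\delta_{Bz}-\delta_{Bz+v}).$$
Call a word *light* if its Hamming weight is at most $s/32$, and *heavy* otherwise. The entropy bound shows that there are at most $2^{s/4}$ light words. By union bounds, each of the following fails with probability at most $2^{-s/4}$:

1. every word $Bz+v$ is heavy;
2. no nonzero light word $\alpha$ has $B^\top\alpha=0$.

Under the first property, positive and negative atoms are at distance at least $\sqrt{s/32}$. So the positive part has mass $n_0$, and $\|\nu\|_W\ge n_0\sqrt{s/32}$.

Let $\alpha\in\mathbb F_2^s$ have independent Bernoulli coordinates of mean $p=(1-e^{-\sigma^2/2})/2\le\sigma^2/4$. On the cube, $e^{-\sigma^2|x-y|^2/2}=\mathbb E_\alpha(-1)^{\langle\alpha,x+y\rangle}$. Hence
$$\mathbb E|\hat\nu(\sigma g)|^2=\mathbb E_\alpha\Big(\sum_x\nu(x)(-1)^{\langle\alpha,x\rangle}\Big)^2\le4n_0^2\,\mathbb P_\alpha(\alpha\ne0,\ B^\top\alpha=0).$$
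Under the second property, it follows that
$$Q(\nu)\le Q':=4n_0^2\int_0^\infty\mathbb P_\alpha(\alpha\text{ heavy},\ B^\top\alpha=0)\,\frac{d\sigma}{\sigma^3}.$$

For fixed $\alpha\ne0$, we have $\mathbb P_B(B^\top\alpha=0)=1/n_0$. The weight $j$ of $\alpha$ satisfies $\mathbb E\,j(j-1)\le s^2p^2$, while a heavy word has $j(j-1)\ge s^2/2048$. Thus $\mathbb P(\alpha\text{ heavy})\le128\sigma^4$, and
$$\mathbb EQ'\le4n_0\int_0^\infty\min(1,128\sigma^4)\,\frac{d\sigma}{\sigma^3}\le46\,n_0.$$
With positive probability, both properties hold and $Q'\le100n_0$. Dilating $\nu$ by $1/\sqrt s$ gives $\nu_0$. $\blacksquare$

**Proof of Lemma 11.** Let $\lambda=1/\sqrt d$. Define the folding map $T:\mathbb R^d\to[0,\lambda]^d\subset\mathbb B$ by $T(x)_j=\operatorname{dist}(x_j,2\lambda\mathbb Z)$. The map $\phi\circ T$ is periodic and 1-Lipschitz. By Parseval's identity, its Fourier coefficients satisfy $\sum_\omega|\omega|^2|c_\omega|^2\le d$.

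View $\nu_0$ as a measure on $\mathbb R^d$. Let $a$ be uniform on a period cell, let $U$ be an independent uniform orthogonal matrix, and put
$$Z_t:=\Big|\sum_x\nu_0(x)\,\phi\big(T(a+tUx)\big)\Big|^2.$$
Parseval's identity and (5) give
$$\int_0^\infty\mathbb EZ_t\,\frac{dt}{t^3}=\sum_\omega|c_\omega|^2\int_0^\infty\mathbb E|\hat\nu_0(tU^\top\omega)|^2\,\frac{dt}{t^3}=\frac{Q(\nu_0)}d\sum_\omega|\omega|^2|c_\omega|^2\le Q(\nu_0).$$
So some $t\in[\Delta^{1/4},\Delta^{1/8}]$ has $\mathbb EZ_t\le8t^2Q(\nu_0)/\log(1/\Delta)\le R^2/4$. For this $t$, we have $Z_t\le R^2$ with probability at least $3/4$.

The point $T(a)$ is uniform on $[0,\lambda]^d$. It lies in $[t,\lambda-t]^d$ except with probability $2dt/\lambda\le1/4$, and in that case $T$ is an isometry on the ball of radius $t$ around $a$. Hence at least half of the cube consists of centers of isometric copies $\nu$ of the dilate with $|\phi(\nu)|\le R$.

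Take a maximal $4t$-separated set of such centers. The balls of radius $4t$ around them cover all such centers, and each has volume at most $(8t)^d$. Their number is therefore at least $\frac12(\lambda/(8t))^d\ge8n\Delta^{-d/16}$, because $\Delta$ is small. $\blacksquare$

### A.7 Proof of Theorem 12

**Part (i).** We may assume that $\phi$ is 1-Lipschitz. Let $k=\lfloor n/2\rfloor$, and let $t>0$ tend to zero. Choose $M\ge(8t)^{-d}$ points $a_i\in\frac12\mathbb B$ at mutual distances at least $4t$. Let $\nu_i=\delta_{a_i+te_1}-\delta_{a_i}$, where $e_1$ is the first basis vector.

For each $k$-element set $I$, the measure $\nu_I=\sum_{i\in I}\nu_i$ has $|\phi(\nu_I)|\le kt$. By (S1), there are $I\ne I'$ with
$$|\phi(\nu_I-\nu_{I'})|\le4kt\binom Mk^{-1/m}=O\big(t^{1+kd/m}\big).$$
The measure $\nu_I-\nu_{I'}$ is a secant, and its Wasserstein norm is at least $2t$ by (4). Any valid exponent thus satisfies $\gamma\ge1+kd/m$.

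**Part (ii): removing the separation.** Let $\phi$ be 1-Lipschitz with finite distortion $D\ge1$. Every multiset is within distance $2n^2\Delta$ of $\mathfrak M_{n,\Delta}$. To see this, move the points one at a time, each along a unit segment inside $\mathbb B$. Each earlier point forbids an interval of length at most $2\Delta$, so a move of length at most $2n\Delta$ suffices. Consequently, every secant $\nu$ satisfies
$$\|\nu\|_W\le D\big(|\phi(\nu)|+8n^2\Delta\big).\tag{10}$$
For $R$ as in Lemma 11, smallness of $\Delta$ gives
$$8n^2\Delta\le\Delta^{1/2}\le R\,\Delta^{1/256}.\tag{11}$$

**The term $\sqrt r$.** If $r<64$, take $s=1$. Otherwise take the largest even $s\le r$. In both cases $r/64\le s\le d$ and $n_0\le n$. Let $k=\lfloor n/n_0\rfloor$.

By (S5), some signed sum $\nu$ of $k$ copies from Lemma 11 has $|\phi(\nu)|\le R\sqrt k$. It is a secant, and $\|\nu\|_W\ge ktn_0/6$ by (4). Then (10) and (11) give
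$$D\ge\frac{ktn_0}{12R\sqrt k}=\frac{\sqrt{kn_0s\log(1/\Delta)}}{720}\ge c\sqrt{nr\log(1/\Delta)}.$$

**The term depending on the width.** Take $(s,n_0)=(1,2)$ and $k=\lfloor n/4\rfloor\ge n/8$. From the copies of Lemma 11, form $k$ disjoint groups of $q=\lfloor M/k\rfloor\ge4\Delta^{-d/16}$ copies each. A word $\alpha\in\{1,\dots,q\}^k$ selects one copy in each group. By (S5), some signed sum $\nu_\alpha$ of these copies has $|\phi(\nu_\alpha)|\le R\sqrt k$.

At most $2^kq^{k/2}$ words differ from a given word in fewer than $k/2$ positions. A greedy choice therefore gives at least
$$(q/4)^{k/2}\ge\Delta^{-nd/256}>1$$
words that differ pairwise in at least $k/2$ positions. By (S1), two of them satisfy
$$|\phi(\nu_\alpha-\nu_{\alpha'})|\le4R\sqrt k\;\Delta^{nd/(256m)}.$$

The positive part of $\nu_\alpha-\nu_{\alpha'}$ has mass at most $4k\le n$, so this measure is a secant. At least $k$ copies occur in it with coefficient $\pm1$, so its Wasserstein norm is at least $kt/3$ by (4). Since $m\ge nd$, (10) and (11) yield
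$$D\ge\frac{kt}{15R\sqrt k}\,\Delta^{-nd/(256m)}\ge c\sqrt{n\log(1/\Delta)}\;\Delta^{-nd/(256m)}.\qquad\blacksquare$$
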